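# Small Maximum Likelihood on Unaligned Sequences: An Approximation Scheme for Local Indel Models with Bounded Branch Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical alignment scores a phylogenetic tree by the probability of the unaligned sequences at its leaves, summed over all ancestral sequences and alignments. Known exact algorithms are exponential in the number of leaves, even for the TKF91 model. We give a deterministic polynomial-time approximation scheme for minimizing the negative log likelihood over the branch lengths of a given binary tree. The number of leaves is unrestricted, and the sequences need not come from the model. Substitution, insertion and deletion rates may depend on a bounded context, and indel lengths may be bounded or have geometric tails. We assume that the rate coefficients lie in a fixed positive interval, that branch lengths are at most a fixed $\tau$, and that the net deletion rate per position is at most a fixed $\beta$ with $\beta\tau<\ln2$. Under the same assumptions, the scheme optimizes over all trees built from a supplied family of clades, and unrestricted topology search has a constant-factor approximation. The main step shows that the posterior expected amount of evolution is at most a constant times the negative log likelihood.

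## 1. Introduction

Homologous sequences are observed without an alignment. The usual practice is to align them first and then fit a substitution model to the columns as if they were data. **Statistical alignment** removes the first step. It models insertions and deletions (indels) together with substitutions, and uses the probability of the raw sequences as the likelihood [2]. We study **Small Maximum Likelihood** (Small ML) in this setting: the tree is given, and its branch lengths are to be fitted.

For aligned, independent sites, the likelihood is easy to evaluate and only its maximization is difficult. With indels, evaluation is already an obstacle. In the TKF91 model of Thorne, Kishino and Felsenstein [2], each indel involves one letter, yet the known exact algorithms are exponential in the number of leaves [3, 4]. For long, overlapping indels, no closed form is known even on a single branch [5, 6]. We show that the optimum can nevertheless be approximated.

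We consider **local models**, in which the rate of a substitution or indel may depend on a bounded number of surrounding letters. Indel lengths are bounded or have geometric tails. Section 2 gives the definition. We make three assumptions, all with fixed constants.

- **(A1)** Apart from the geometric length factors, all rates lie in an interval $[a,A]$ with $a>0$.
- **(A2)** Branch lengths range over $[0,\tau]$.
- **(A3)** The net rate of letter loss per position is at most $\beta$, where $\beta\tau<\ln2$.

The last assumption says that one branch cannot halve the expected sequence length. In TKF91, with insertion rate $\lambda$ and deletion rate $\mu>\lambda$, one can take $\beta=\mu-\lambda$. This difference is small whenever the stationary length $\lambda/(\mu-\lambda)$ is large.

Let $L(t)$ be the negative log likelihood at branch lengths $t$. For a reversible model with stationary root law $\pi$, and any one observed sequence $z_0$, define the **normalized loss**
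$$F(t)=L(t)+\ln\pi(z_0).$$
It omits the cost of generating the first sequence, which does not depend on $t$. Write $L^\star$ and $F^\star$ for the infima over $[0,\tau]^E$.

### 1.1. Main results

**Theorem 1 (PTAS for unaligned Small ML).** The input is a local model satisfying (A1)–(A3), a root law specified by a finite automaton, a binary tree, and leaf sequences that are not all equal. For every rational $0<\varepsilon\le1$, a deterministic algorithm returns rational branch lengths $\widehat t\in[0,\tau]^E$ and a rational number $\widehat p$ such that
$$L(\widehat t)\le-\ln\widehat p\le(1+\varepsilon)L^\star .$$
Its running time is polynomial in the input length for each fixed $\varepsilon$. For a stationary reversible model on an unrooted binary tree, the same holds with $F$ in place of $L$.

Thus $\widehat p$ is a certified lower bound on the likelihood of the returned parameters. The second result concerns the topology. A **clade** is the set of leaves below a vertex, and we allow the root to have one or two children.

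**Theorem 2 (Topology search).** Make the assumptions of Theorem 1, but do not supply the tree.

(a) Given a family of leaf sets, the minimum of $L$ over all binary trees whose clades belong to the family has a deterministic PTAS, provided such a tree exists.

(b) The minimum of $L$ over all binary trees has a deterministic polynomial-time $C$-approximation. The constant $C$ depends only on the fixed constants of the model.

For example, the intervals of a leaf ordering form a quadratic-size family that contains the clades of exponentially many trees. Section 5 also treats fitted rates, and aligned sequences with context-dependent substitutions.

### 1.2. Related work and approximation landscape

Table 1 compares the guarantees for $n$ sequences of length at most $\ell$. To our knowledge, Theorem 1 is the first polynomial-time approximation scheme for maximum likelihood on an unbounded number of unaligned sequences, even for TKF91.

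**Table 1. Guarantees for likelihood and alignment on trees.** Ratios refer to the cost or the negative log likelihood. The last column assumes (A1)–(A3).

| Model and data | Earlier result | This paper |
|---|---|---|
| Tree alignment; metric cost of one reconstruction | PTAS on a fixed tree [7] | Not considered |
| Symmetric substitutions; aligned independent sites | PTAS on a fixed tree; $2\ln4+\varepsilon$ over topologies [1] | Not considered |
| TKF91; unaligned | Exact evaluation in $O(2^n\ell^n)$ operations [3] | **$1+\varepsilon$ on a fixed tree; $O(1)$ over topologies** |
| Long or context-dependent indels; unaligned | Approximate likelihoods; see [5, 6] | **$1+\varepsilon$ on a fixed tree; $O(1)$ over topologies** |
| Context-dependent substitutions; aligned | Randomized evaluation for two sequences, with exponential worst-case bounds [12, 13] | **$1+\varepsilon$ on a fixed tree; $O(1)$ over topologies** |

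Our starting point is the PTAS of Foroughmand-Araabi and Goliaei [1] for the Cavender–Farris–Neyman model. They prescribe observed sequences at one class of depths, following Wang, Jiang and Lawler [7] and Elias and Tuller [8], and pay for this with a posterior entropy bound. We take the decomposition and the entropy calculation from that work. Its entropy bound requires doubly stochastic transitions, and it evaluates components by pruning one site at a time. Neither is available with indels. Lemmas 3 and 7 supply the replacements.

Weighted transducers are a standard tool for indel likelihoods on trees [9]. Splitting a history at its surviving letters appears in [5], and time discretization for context-dependent substitutions appears in [10]. We combine these ideas and bound the error on arbitrary data. Dynamic programming over a supplied family of clades goes back at least to [14].

Other approaches address different tasks. The Poisson indel process gives a linear-time likelihood for a supplied alignment by changing the model [11]. Alignment-free reconstruction methods recover the tree when the data are generated by the model [15].

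### 1.3. Proof overview

The **activity** of a history is the total size of its edits plus its sequence length integrated over the tree. We first bound the posterior expected activity by a constant times the loss. Near a leaf, evolution leaves random letters that must agree with the data, and this has a cost. Far from the leaves, (A3) and binary branching show that the deeper parts of the tree dominate.

The activity bound has two uses. Combined with time reversal, it bounds the posterior entropy of the ancestors, so the tree can be cut into components of bounded height. It also shows that edits rarely interact within a short time slice, even after conditioning on arbitrary data. A finite-state kernel that treats only isolated edits exactly therefore loses little. Weighted automata evaluate each component under this kernel, and dynamic programming combines the components.

## 2. Model and notation

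Fix an alphabet $\Sigma$ with at least two letters, a context radius $r\ge1$, and a maximum indel length $R\in\{1,2,\ldots,\infty\}$. Fix rational numbers $0<a\le A$, $\tau>0$, $\beta\ge0$, $0<\xi<1$, and $\iota(\sigma)>0$ with $\sum_{\sigma\in\Sigma}\iota(\sigma)<1$. The symbols $c$ and $C$ denote positive constants depending only on these choices. They may change between occurrences unless subscripted. Logarithms are natural.

A sequence $x\in\Sigma^*$ has $N(x)=|x|+1$ gaps, including its two ends. An **edit** $\varphi$ of $x=x'wx''$ replaces the displayed occurrence of $w$ by $w'$. There are three types, each with a **base weight** $b(\varphi)$.

| Type | Condition | Base weight |
|---|---|---|
| Substitution | $w,w'$ are distinct letters | $1$ |
| Deletion | $w'$ is empty, $w$ has length $1$ to $R$ | $\xi^{\lvert w\rvert}$ |
| Insertion | $w$ is empty, $w'$ has length $1$ to $R$ | $\iota(w')=\prod_i\iota(w'_i)$ |

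The **size** of the edit is $|\varphi|=\max\{|w|,|w'|\}$. Its **flanks** are the last $r$ letters of $x'$ and the first $r$ letters of $x''$, or fewer near an end. Its **window** consists of $w$, the flanks, and all gaps in or next to them.

The edit occurs at rate $q(\varphi)=g(\varphi)b(\varphi)$. The coefficient $g(\varphi)\in[a,A]$ is determined by the type, the flanks, and the first and last $r$ letters of $w$ and $w'$. The finite rational table $g$ is part of the input. Assumption (A3) means that $\beta\tau<\ln2$ and
$$\sum_{\varphi\text{ an edit of }x}q(\varphi)\,(|w|-|w'|)\le\beta N(x)\qquad\text{for all }x.\tag{1}$$
Taking $R=1$ includes TKF91. Taking $R=\infty$ includes geometric indels. If $R\le r$, the rates can be arbitrary within a fixed positive range.

The base weights decay geometrically. Hence there is $c_0>0$ such that, for each letter or gap of $x$,
$$\sum_{\varphi\,:\,\text{the window of }\varphi\text{ contains it}}A\,b(\varphi)\,e^{c_0|\varphi|}\le C.\tag{2}$$
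Let $\Lambda(x)\le CN(x)$ be the total rate of the edits of $x$. If $\varphi$ turns $x$ into $y$, edits whose windows avoid the changed region keep their rates. Thus (2) gives a rational $C_1$ with
$$|\Lambda(y)-\Lambda(x)|\le C_1|\varphi|.\tag{3}$$

A **history** on a branch is its list of edits and their times. Its density is the product of the rates and the **holding factor** $\exp(-\int\Lambda(X_s)\,ds)$. Write $P_s(x,y)$ for the transition probability over time $s$.

Let $T=(V,E)$ have root $\rho$ and $n$ leaves. The root has one or two children, and every other internal vertex has two. Leaf $v$ carries a sequence $z_v$ of length at most $\ell$. The root law $\pi$ is a probability distribution on $\Sigma^*$, given by a finite automaton with nonnegative rational weights. Geometric-length Markov sequences and point masses are examples. For $t\in[0,\tau]^E$, define
$$L(t)=-\ln\sum_{x}\pi(x_\rho)\prod_{uv\in E}P_{t_{uv}}(x_u,x_v),\tag{4}$$
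where the sum is over assignments of sequences to vertices that agree with the leaves.

The root length has finite mean, and expected lengths grow at most exponentially in time. Consequently the process does not explode, and the expectations and entropies below are finite.

## 3. A polynomial-time approximation scheme

Fix $t$ with $L=L(t)<\infty$. Let $\mathcal Z$ be the event that the leaves carry the observed sequences. Let $\nu$ be the law of the complete history conditioned on $\mathcal Z$, and let $X_v$ be the sequence at $v$. Expectations without the subscript $\nu$ are unconditioned.

### 3.1. Posterior activity

For an edge $e$, let $K_e$ be the total size of its edits, and let $S_e=\int_eN(X_s)\,ds$. Put $K=\sum_eK_e$ and $S=\sum_eS_e$.

Since $\Pr(\mathcal Z)=e^{-L}$, Jensen's inequality gives
$$\mathbb E[\mathbf 1_{\mathcal Z}\,e^{G}]\le1\quad\Longrightarrow\quad\mathbb E_\nu G\le L.\tag{5}$$
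In particular, this applies when $G$ is a sum of terms $G_e$, each depending on the history along one edge and satisfying $\mathbb E e^{G_e}\le1$ for every starting sequence. We obtain such bounds from nonnegative local supermartingales.

**Lemma 3 (Posterior activity).** For every tree, root law and choice of leaf sequences,
$$\mathbb E_\nu(K+S)\le CL.$$

**Proof.** *Edits.* By (2), $\sum_\varphi q(\varphi)(e^{c_0|\varphi|}-1)\le CN(x)$. Therefore $\exp(c_0K_e-CS_e)$ has mean at most one. For any edge set $E'$, (5) yields
$$\mathbb E_\nu\sum_{e\in E'}K_e\le C\Big(L+\mathbb E_\nu\sum_{e\in E'}S_e\Big).\tag{6}$$
It remains to bound $S$.

*One lineage.* We claim that, for all sequences $x,y$ and every duration $d\ge0$,
$$\mathbb E_x\Big[\mathbf 1\{X_d=y\}\exp\Big(c\int_0^de^{-C_2(d-s)}N(X_s)\,ds\Big)\Big]\le1.\tag{7}$$

Every one-letter insertion has rate at least $a'=a\min_\sigma\iota(\sigma)$. We may therefore simulate the process as follows. At each gap, at rate $a'|\Sigma|$, insert a uniform letter and leave it *unread*. Generate all remaining rate by thinning: propose each edit at rate $Ab(\varphi)$, read its window, and accept it with the required probability. Substitutions are proposed for every target letter, so the proposal rates depend only on the length. Conditional on all proposals, decisions, insertion positions and read letters, the unread letters are independent and uniform.

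Let $U$ count the unread letters. It increases at rate $a'|\Sigma|N$. A proposal whose window has $j$ unread letters decreases it by $j$. For $0<\theta\le\theta_0=\min\{c_0,\ln2\}$, use $e^{\theta j}-1\le\theta je^{\theta j}$ and apply (2) to each unread letter. The generator applied to $e^{-\theta U}$ is then at most
$$e^{-\theta U}(-c\,\theta N+C_2\,\theta U).$$
With $\theta(s)=\theta_0e^{-C_2(d-s)}$, the time derivative cancels the second term. Hence
$$\exp\Big(-\theta(s)U_s+c\int_0^s\theta(s')N(X_{s'})\,ds'\Big)$$
has mean at most one. The conditional probability of $X_d=y$ is at most $|\Sigma|^{-U_d}\le e^{-\theta_0U_d}$. This proves (7).

*Near the leaves.* For a nonroot vertex $v$, let $d_v$ be the time to its nearest descendant leaf. Call $v$ **near** if $d_v\le1$ and **far** otherwise. An edge is near if its lower endpoint is near.

At each nonroot internal vertex, continue the incoming edge toward a nearest descendant leaf. This partitions $E$ into paths ending at leaves. Given the history on one path, the subtrees hanging from it are independent. Since (7) holds for every starting sequence, induction from the leaves multiplies these bounds over all paths. Each point of a near edge is within time $1+\tau$ of the end of its path. Thus (5) and (6) give
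$$\mathbb E_\nu\sum_{e\text{ near}}(K_e+S_e)\le CL.\tag{8}$$

*Far from the leaves.* Choose $\beta'>\beta$ with $\gamma=e^{\beta'\tau}<2$. For sufficiently small $\eta>0$, (1) and (2) bound the generator applied to $e^{-\eta N}$ by
$$(\beta\eta+C\eta^2)Ne^{-\eta N}\le\beta'\eta Ne^{-\eta N}.$$
Take $\eta(s)=\eta_0e^{\beta's}$ for a small constant $\eta_0$. Then $e^{-\eta(s)N(X_s)}$ is a supermartingale along each edge $e=uv$. So, for any $s\in[0,t_e]$, the term $G_e=\eta(s)N(X_s)-\eta(t_e)N(X_v)$ is eligible in (5).

Put
$$n_v=\mathbb E_\nu N(X_v),\qquad\Delta_e=\Big(\sup_{s}\mathbb E_\nu N(X_s)-\gamma n_v\Big)_+,$$
where the supremum is over the points of $e$. Apply (5) to the edges with $\Delta_e>0$, choosing $s$ separately on each. We obtain
$$\sum_e\Delta_e\le L/\eta_0,\qquad n_u\le\gamma n_v+\Delta_e,\qquad\mathbb E_\nu S_e\le\tau(\gamma n_v+\Delta_e).\tag{9}$$

Let $M_1$ be the sum of $n_v$ over far vertices with a near child. Let $M_2$ be the sum over the other far vertices. For $v$ of the first kind, follow a near child to its nearest leaf. This path has duration greater than one and uses only near edges. At every point of it, $N(X_v)$ is at most the current value of $N$ plus the total size of the edits on the path. Integrating gives
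$$N(X_v)\le\sum_{e\text{ on the path}}(S_e+K_e).$$
These paths are edge-disjoint, because each starts at the first far vertex above any of its edges. By (8), $M_1\le CL$.

For $v$ of the second kind, add the middle inequality in (9) over its two children. Both are far, so
$$2M_2\le\gamma(M_1+M_2)+CL.$$
Since $\gamma<2$, we have $M_2\le CL$. Now (8) and (9) give $\mathbb E_\nu S\le CL$, and (6) finishes the proof. $\square$

Comparing $X_v$ with a descendant leaf gives the first inequality below. The second holds whenever the data require at least one edit, because then $K\ge1$ on $\mathcal Z$:
$$\mathbb E_\nu N(X_v)\le\ell+1+CL,\qquad L\ge c.\tag{10}$$

### 3.2. Posterior entropy

All entropies $H$ are taken under $\nu$. For $e=uv$, define
$$\mathcal E_e=\mathbb E_\nu[-\ln P_{t_e}(X_u,X_v)],\qquad D_e=\mathcal E_e+\mathbb E_\nu(K_e+S_e).$$
Taking the expected logarithm of the posterior probability of $X=(X_v)_{v\in V}$ gives
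$$L=\mathbb E_\nu[-\ln\pi(X_\rho)]+\sum_e\mathcal E_e-H(X).\tag{11}$$

**Lemma 4 (Posterior entropy).** We have $\sum_vH(X_v)\le CL$ and $\sum_eD_e\le CL$.

**Proof.** Reversing time maps histories from $x$ to $y$ bijectively to histories from $y$ to $x$. It preserves the holding factor. Each rate lies between $e^{-C|\varphi|}$ and $A$, so reversal multiplies the density by at least $e^{-CK_e}$. Apply Jensen's inequality conditionally on the endpoints, and then average under $\nu$:
$$\mathbb E_\nu[-\ln P_{t_e}(X_v,X_u)]\le\mathcal E_e+C\,\mathbb E_\nu K_e.\tag{12}$$
The left side is a cross entropy, so it is at least $H(X_u\mid X_v)$.

The posterior is Markov on the tree, and $\mathbb E_\nu[-\ln\pi(X_\rho)]\ge H(X_\rho)$. Hence (11) implies
$$\sum_{e=uv}\big(\mathcal E_e-H(X_v\mid X_u)\big)\le L.$$
We now follow the calculation in [1, Lemma 3]. Leaves have entropy zero, and each nonroot internal vertex has two children. Therefore
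$$\sum_vH(X_v)\le\sum_{uv\in E}\big(H(X_u)-H(X_v)\big)=\sum_{uv\in E}\big(H(X_u\mid X_v)-H(X_v\mid X_u)\big)\le L+C\,\mathbb E_\nu K.$$
Lemma 3 gives the first claim. The second follows from $\sum_e\mathcal E_e\le L+\sum_vH(X_v)$ and Lemma 3. $\square$

### 3.3. Replacing ancestral sequences

For any two vertices, let $t(u,v)$ be the smaller of $\tau$ and their distance in the tree under $t$.

**Lemma 5 (Path replacement).** For all vertices $u,v$,
$$\mathbb E_\nu[-\ln P_{t(u,v)}(X_u,X_v)]\le C\sum_{e\in\operatorname{path}(u,v)}D_e.$$

**Proof.** If the distance is at most $\tau$, keep one term in the Chapman–Kolmogorov sum along the path. Use (12) on edges traversed upward.

Otherwise, observe that $P_\tau(x,y)\ge e^{-C(N(x)+N(y))}$. Indeed, delete the letters of $x$ and insert those of $y$ one at a time, at arbitrary times. The rates and time integrals contribute at least $(c\tau)^{|x|+|y|}$, and the length never exceeds $|x|+|y|$. Integrating along the path shows that both $N(X_u)$ and $N(X_v)$ are at most $\sum_e(S_e/\tau+K_e)$. $\square$

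Prescribe sequences at a set of nonroot internal vertices, and cut the tree at these vertices. Each resulting **component** is itself an instance of (4). The top component has root law $\pi$, and every other component has a point mass as its root law. The **partial loss** $J$ is the sum of the component losses. Prescribing sequences removes terms from (4), so $J$ is at least the full loss at the same branch lengths.

**Lemma 6 (Partial reconstruction).** For every integer $h\ge2$, one can prescribe observed sequences and choose lengths $t'\in[0,\tau]^E$ so that all components have height at most $h$ and
$$J\le(1+C/h)L.$$

**Proof.** Order the children of each vertex. From a nonroot internal vertex $v$, go to its left child and then follow right children to a leaf $v^*$. These paths $\Pi_v$ are edge-disjoint.

Let $\mathcal P_j$ consist of the nonroot internal vertices of depth congruent to $j$ modulo $h$. Prescribe $z_{v^*}$ at each $v\in\mathcal P_j$. No edge has two endpoints in $\mathcal P_j$. Give each edge joining $v\in\mathcal P_j$ to a neighbor $u$ the length $t(u,v^*)$, and keep the other lengths.

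For a nonnegative function $W$ on a countable set and a random element $Y$, Jensen's inequality gives
$$-\ln\sum_yW(y)\le\mathbb E[-\ln W(Y)]-H(Y).\tag{13}$$
Apply this to the sum defining the partial loss $J_j$, with $Y$ the posterior sequences at the unprescribed vertices. Subadditivity gives $H(Y)\ge H(X)-\sum_{v\in\mathcal P_j}H(X_v)$. Unchanged edges contribute $\mathcal E_e\ge0$, and Lemma 5 bounds the changed edges. By (11),
$$J_j\le L+\sum_{v\in\mathcal P_j}\Big(H(X_v)+C\sum_{e\ni v}D_e+C\sum_{e\in\Pi_v}D_e\Big).$$
Each edge has two endpoints and lies on at most one $\Pi_v$. Lemma 4 therefore gives $\sum_j(J_j-L)\le CL$. Choose the best $j$. $\square$

### 3.4. A finite parameter grid

Put $\zeta=\tau/(h|E|(\ell+1))$, and let $\mathcal G$ be the multiples of $\zeta$ in $[0,\tau]$. Round every length in Lemma 6 upward to $\mathcal G$.

The process may stay idle during the added time. Thus $P_{s+s'}(x,y)\ge P_s(x,y)e^{-C\zeta N(y)}$ for $0\le s'\le\zeta$. In each component, apply Jensen's inequality under its own posterior, followed by the first bound in (10). The rounded partial loss $J'$ satisfies
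$$J'\le J+C\zeta|E|(\ell+1+J)\le(1+C/h)L.\tag{14}$$
The last step uses $L\ge c$.

### 3.5. Dynamic programming

The component likelihoods still involve the unknown kernels $P_s$. Section 4 proves the following lemma.

**Lemma 7 (Finite-state approximation).** For every integer $m\ge C$, there are kernels $\widetilde P_\delta\le P_\delta$, for $0\le\delta\le\tau/m$, with the following properties. Replace each $P_{t_e}$ in (4) by $(\widetilde P_{t_e/m})^m$, and call the resulting loss $\widetilde L$. On every instance,
$$L\le\widetilde L\le\Big(1+C\frac{\ln\ln m}{\ln m}\Big)L.$$
For fixed $m$, fixed tree height and rational lengths, $e^{-\widetilde L}$ is rational and can be computed exactly in polynomial time.

A **candidate component** at $v$ is a subtree with top $v$ and height between $1$ and $h$. It contains all or none of the children of each of its vertices. For such a component $\mathcal C$, let $\partial\mathcal C$ be its bottom vertices that are not leaves of $T$. Given observed sequences $y$ at its top and $(y_u)$ on $\partial\mathcal C$, let $p_{\mathcal C}(y,(y_u))$ be the maximum of $e^{-\widetilde L}$ over its grid lengths. Define
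$$\operatorname{val}(v,y)=\max_{\mathcal C,\,(y_u)}\ p_{\mathcal C}(y,(y_u))\prod_{u\in\partial\mathcal C}\operatorname{val}(u,y_u).\tag{15}$$

**Algorithm 1 (UnalignedML-PTAS).**

1. Choose $h$ and $m$ from $\varepsilon$, and construct $\mathcal G$.
2. Evaluate (15) from the leaves upward, for every nonroot internal vertex and every observed sequence.
3. Evaluate (15) at the root, using $\pi$ as the root law. Call the result $\widehat p$.
4. Backtrack to obtain $\widehat t$, and return $(\widehat t,\widehat p)$.

### 3.6. Approximation guarantee and running time

**Proof of Theorem 1.** Since $\widetilde P_\delta\le P_\delta$, and since prescribing sequences only removes terms, $\widehat p\le e^{-L(\widehat t)}$. For any $t$, the rounded solution in (14) is among those searched. Applying Lemma 7 to each of its components gives
$$-\ln\widehat p\le\Big(1+C\frac{\ln\ln m}{\ln m}\Big)\Big(1+\frac Ch\Big)L(t).$$
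Choose $h$ and $m$, depending only on $\varepsilon$ and the fixed constants, so that the factor is at most $1+\varepsilon$. Take the infimum over $t$.

Each vertex has a bounded number of candidate components. Each component has at most $n^{2^h+1}$ choices of sequences and $|\mathcal G|^{2^{h+1}}$ choices of lengths. Every table entry is a product of at most $|E|$ rationals of polynomial size. The running time is therefore polynomial for fixed $\varepsilon$.

Finally, suppose that the model is stationary and reversible. Root the unrooted tree at the leaf carrying $z_0$. Then $F$ is exactly the loss (4) with a point mass at $z_0$ as root law. The data still require an edit, so the preceding argument applies to $F$. $\square$

## 4. Finite-state approximation of the edit process

We prove Lemma 7 by cutting each edge into $m$ equal slices. Consider one slice, of duration $\delta\le\tau/m$, starting from $x$. Until Section 4.4, $K$ denotes the total size of the edits in this slice. We take $m$ large enough that $\delta$ is below any required constant.

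### 4.1. The kernel

An **alignment** $\alpha$ of $x$ with $y$ is an order-preserving matching between some of their letters. It divides them into alternating **cells** of two kinds. A *matched cell* is a matched pair of letters. A *gap cell* is the pair $(w,w')$ of unmatched words between consecutive matches, or at an end. Either word may be empty. There are fewer than $2N(x)$ cells.

A matched cell $\chi$ has base weight $b(\chi)=1$. Its cost $k(\chi)$ is zero if its letters agree and one otherwise. For a gap cell, put
$$b(\chi)=\xi^{|w|}\iota(w'),\qquad k(\chi)=\lceil|w|/R\rceil+\lceil|w'|/R\rceil.$$
When $R=\infty$, each nonempty word contributes one to the cost. Let $|\alpha|$ count the unmatched letters and mismatched pairs.

A cell is **isolated** if it has cost one and all other cells within $2r$ places have cost zero. It then describes a single edit of $x$, whose rate in $x$ we denote by $q(\chi)$. Define
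$$\omega(\chi)=\begin{cases}\delta\,q(\chi),&\chi\text{ is isolated},\\(a\delta)^{k(\chi)}\,b(\chi),&\text{otherwise},\end{cases}$$
so cells of cost zero have weight one.

Assign each edit of $x$ to the gap at its left end. Let $\bar\Lambda_i(x)$ be the total rate at gap $i$ of the edits of size at most $m$, plus $C/m$. By (2), this rational constant $C$ can be chosen so that
$$\Lambda(x)\le\sum_i\bar\Lambda_i(x)\le\Lambda(x)+CN(x)/m.$$
Each $\bar\Lambda_i$ depends on boundedly many letters for fixed $m$. Set
$$\widetilde P_\delta(x,y)=\prod_i\big(1-\delta\bar\Lambda_i(x)\big)\sum_\alpha(1-C_1\delta)^{|\alpha|}\prod_{\chi\in\alpha}\omega(\chi).\tag{16}$$

We check that $\widetilde P_\delta\le P_\delta$. Given $\alpha$, use one substitution for each mismatch. In each gap cell, split $w$ and $w'$ into the minimum number of blocks of length at most $R$. Delete the blocks of $w$, and insert those of $w'$ in their proper relative positions, to the right of whatever remains of $w$.

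These edits can occur at arbitrary times in $[0,\delta]$. The resulting history determines those times, and its surviving letters determine $\alpha$. Hence no history is counted twice. An isolated edit always has rate $q(\chi)$, and every other edit has rate at least $a$ times its base weight. By (3), the holding factor is at least $e^{-\delta\Lambda(x)-C_1\delta|\alpha|}$. Integrating over the times and using $e^{-s}\ge1-s$ proves the inequality.

### 4.2. Histories in one cell

Every history on the slice induces an alignment, by matching the letters of $x$ that are never deleted. A deletion cannot contain such a letter, so each edit belongs to exactly one cell. A history with a given alignment is thus a choice of one timed list of edits in each cell.

For $0<\eta\le1$, let $W_k(\chi)$ be the sum of
$$\frac{\delta^k}{k!}\prod_{j=1}^kA\,b(\varphi_j)\,e^{-\eta|\varphi_j|}$$
over all ordered lists of $k$ edits that produce the cell $\chi$. In a gap cell, such a list must delete every original letter.

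**Lemma 8 (Cell bound).** We have $W_k(\chi)=0$ for $k<k(\chi)$, and
$$W_k(\chi)\le b(\chi)\,(C_3\delta/\eta^2)^k\qquad(k\ge1).$$

**Proof.** One edit deletes or inserts at most $R$ letters, which gives the first claim. A matched cell has at most $|\Sigma|^k$ lists.

In a gap cell, fix the types and sizes $s_1,\ldots,s_k$, and put $s=\sum_js_j$. Every letter ever present is inserted or deleted by one of these edits. Each edit therefore has at most $s+1$ possible positions. Fix these too, and sum the base weights over the inserted and substituted letters.

The deletions contribute at most $\xi^{|w|}$. An inserted letter that is later changed or deleted contributes at most $\sum_\sigma\iota(\sigma)<1$. The other inserted letters are determined by $w'$, and they account for all but at most $k$ of its letters. Each substitution has at most $|\Sigma|$ targets. The sum is thus at most $C^kb(\chi)$.

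Finally,
$$\frac{(s+1)^k}{k!}\le\Big(\frac2\eta\Big)^ke^{\eta(s+1)/2},\qquad\sum_{s_1,\ldots,s_k\ge1}e^{-\eta s/2}\le\Big(\frac2\eta\Big)^k.$$
Summing over the sizes and the $3^k$ choices of types proves the bound. $\square$

### 4.3. Crowded edits

Call a cell **active** if it contains an edit. An active cell may have cost zero, since edits can cancel. An edit is **crowded** if its cell contains another edit, or if another active cell lies within $2r$ places. Let $B$ count the crowded edits.

**Lemma 9 (Crowding and comparison).** For every $x$,
$$\mathbb E_x\exp\big(\tfrac12B\ln m-K-C\delta N(x)\big)\le1.\tag{17}$$
If $0<\eta\le1$ and $m\ge C/\eta$, then, with $\Gamma=\ln(C_4/\eta^2)$,
$$\mathbb E_x\Big[\mathbf 1\{X_\delta=y\}\exp\big(-\Gamma B-2\eta K-\eta\delta N(x)\big)\Big]\le\widetilde P_\delta(x,y).\tag{18}$$

**Proof.** For (17), bound the holding factor by one and each rate by $Ab(\varphi)$. Group the active cells into maximal *clusters*, in which consecutive active cells are at most $2r$ places apart. An edit is crowded exactly when its cluster has at least two edits.

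A cell can start at fewer than $2N(x)$ locations in $x$. At a given location, the sum of $b(\chi)$ over all possible cells is bounded. By Lemma 8 with $\eta=1$, the cells there with $k\ge1$ edits have total weight at most $(C\delta)^k$. The next active cell in the cluster has at most $2r$ possible locations. Summing over the divisions of $k$ edits among cells shows that clusters with $k$ edits and a given start also have weight at most $(C\delta)^k$. Hence
$$\mathbb E_x[m^{B/2}e^{-K}]\le\Big(1+C\delta+\sum_{k\ge2}(C\delta\sqrt m)^k\Big)^{2N(x)}\le e^{C\delta N(x)},$$
where we used $\delta m\le\tau$.

For (18), fix the induced alignment $\alpha$, and note that $|\alpha|\le K$. By (3), the holding factor is at most $e^{-\delta\Lambda(x)+C_1\delta K}$. Use $e^{-s}\le(1-s)e^{s^2}$ for $0\le s\le1/2$. If $m\ge C/\eta$, the holding factor times $e^{-\eta K-\eta\delta N(x)}$ is then at most
$$\prod_i\big(1-\delta\bar\Lambda_i(x)\big)\,(1-C_1\delta)^{|\alpha|}\,e^{-a\delta|\alpha|-2a^2\delta^2N(x)}.\tag{19}$$

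It remains to integrate the product of the rates times $e^{-\Gamma B-\eta K}$. We bound this cell by cell. Take $C_4\ge\max\{A/a,\,2C_3/a\}$. By Lemma 8, lists of $k$ crowded edits in $\chi$ contribute at most $b(\chi)(a\delta/2)^k$. There are three cases.

- If $k(\chi)=0$, the cell contains no edits or at least two. It contributes at most $1+a^2\delta^2$.
- If $k(\chi)\ge1$ and $\chi$ is not isolated, all its edits are crowded. It contributes at most $b(\chi)\sum_{k\ge k(\chi)}(a\delta/2)^k\le\omega(\chi)$.
- Suppose that $\chi$ is isolated. A single uncrowded edit has rate $q(\chi)$. A single crowded edit has discounted rate at most $Ab(\chi)e^{-\Gamma}\le q(\chi)$. Including longer lists, the cell contributes at most $(1+a\delta)\omega(\chi)$.

The product is at most $e^{a\delta|\alpha|+2a^2\delta^2N(x)}\prod_\chi\omega(\chi)$. Multiply by (19) and sum over $\alpha$. $\square$

### 4.4. From slices to trees

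**Proof of Lemma 7.** The inequality $L\le\widetilde L$ follows from $\widetilde P_\delta\le P_\delta$. For the other direction, assume $L<\infty$. Let $B$ and $K$ now be totals over all slices of the tree. Let $S'$ be the sum of $\delta N(x)$ over the slices, where $x$ is the starting sequence of the slice. Then $S'\le S+\tau K$.

Multiply (17) over the slices. Equation (5) and Lemma 3 give
$$\tfrac12\ln m\;\mathbb E_\nu B\le L+\mathbb E_\nu(K+CS')\le CL.$$
Take $\eta=1/\ln m$, and multiply (18) over the slices. By Jensen's inequality,
$$\widetilde L\le L+\mathbb E_\nu(\Gamma B+2\eta K+\eta S')\le\Big(1+C\frac{\ln\ln m}{\ln m}\Big)L.$$
Appendix A gives the exact evaluation algorithm. $\square$

## 5. Topology search and extensions

### 5.1. Choosing the tree

**Proof of Theorem 2.** For (a), index (15) by clades instead of vertices. A candidate component is now a binary tree of height at most $h$ labeled by members of the family. Each internal label is the disjoint union of the labels of its children. Singleton labels are observed leaves. At the root, also allow a single child with the full leaf set as its label.

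There are polynomially many candidates for fixed $h$, and we process clades in order of size. Use the grid with $|E|$ replaced by $2n$. Every solution assembles into an allowed tree. Conversely, the rounded solution (14) for every allowed tree is searched. The proof of Theorem 1 now applies.

For (b), we use a directed version of the spanning-tree construction in [1, Appendix B]. Form a digraph on $\{0,1,\ldots,n\}$. An arc $ij$ represents a one-edge instance with leaf sequence $z_j$. Its root law is $\pi$ if $i=0$, and the point mass at $z_i$ otherwise. Give it the minimum of $\widetilde L$ over the grid as its cost, using fixed $m$ and spacing $\tau/(n(\ell+1))$.

Compute these costs to additive error $1/n$. Find a minimum-cost arborescence in which vertex $0$ has one child, by trying each possible child and using Edmonds' algorithm [16]. Attach each observed leaf to its vertex by an edge of length zero, and resolve high degrees with further zero-length edges. The loss of this tree is at most the sum of its arc costs.

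Now take any tree and branch lengths with finite loss $L$, and number its leaves from left to right. The paths from the root to leaf $1$, and from each leaf to the next, use every edge at most twice. By Lemmas 4 and 5, the arcs $12,23,\ldots$ have total optimal loss at most $CL$. By (13), the optimal loss of arc $01$ is at most
$$\mathbb E_\nu[-\ln\pi(X_\rho)]-H(X_\rho)+\mathbb E_\nu[-\ln P_{t(\rho,1)}(X_\rho,z_1)].$$
The first two terms sum to at most $L$, because $\nu(X_\rho=x)\le e^L\pi(x)$. The last is at most $CL$. Rounding as in Section 3.4 and applying Lemma 7 give this arborescence cost at most $C(1+L)$. Since $L\ge c$, the claim follows. $\square$

### 5.2. Fitted rates and aligned sequences

**Corollary 10 (Fitted rates).** Suppose the root law is supplied but the table $g$ is not. For fixed $\varepsilon$, one can compute in polynomial time a table with entries in $[a,A]$ and lengths in $[0,\tau]$. Their loss is at most $1+\varepsilon$ times that of every table satisfying (A1) and (A3) with any lengths in $[0,\tau]$.

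**Proof.** Run Algorithm 1 for every table on a rational grid containing $a$ and $A$, with consecutive ratios at most $e^\theta$. Return the result with the largest $\widehat p$. This is a valid lower bound on the likelihood for every table, since $\widetilde P_\delta\le P_\delta$ does not use (A3).

Given a table satisfying (A3), round its deletion coefficients down and its other coefficients up. This preserves (1). The log density of a history falls by at most $\theta K+C\theta S$. By Jensen's inequality and Lemma 3, the loss rises by at most $C\theta L$. Choose $\theta$ and the accuracy of Algorithm 1 as small multiples of $\varepsilon$. $\square$

**Corollary 11 (Dependent sites).** Theorems 1 and 2 also hold, under (A1) and (A2), for local models with substitutions only. Here all sequences have one length $\ell$, and $\pi$ is supported on $\Sigma^\ell$.

**Proof.** Assumption (A3) holds with $\beta=0$. Three changes are needed. In the proof of (7), replace unread insertions by unread uniform resampling of each letter at rate $a|\Sigma|$. Then $U$ increases at rate $a|\Sigma|(\ell-U)$, which gives the same generator bound with different constants. In Lemma 5, obtain the lower bound on $P_\tau$ by substituting each differing letter once. In Section 4, use only the alignment that matches all letters. $\square$

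## 6. Discussion

The guarantee is multiplicative in the loss, not in the likelihood. The exponent of the running time also grows rapidly with $1/\varepsilon$, so Algorithm 1 is not a practical method. We prove no hardness result for indel models, and the existence of an efficient PTAS remains open.

The scheme does not evaluate the likelihood of a large tree at prescribed branch lengths, because Lemma 6 changes some of those lengths. Evaluation contains a different difficulty. Take $R=1$, a root law with full support, zero internal lengths, and pendant lengths $s\to0$. Then $L/\ln(1/s)$ tends to the optimal value of the median string problem under edit distance.

We have not removed (A2) or (A3). Without the length cap, optimization involves the long-time behavior of an interacting particle system. Without (A3), long ancestral sequences can disappear before reaching the leaves, and the last step of Lemma 3 fails. Unbounded power-law indel lengths are also outside the model, since they violate (2). Truncations at any fixed length are included.

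## AI-use disclosure

An AI system produced the mathematical arguments and the text of this manuscript.

## Appendix A. Exact arithmetic

We use the standard composition of weighted automata; see [9] for its phylogenetic form. An automaton represents the function $G(x)=\mathbf i\,M_{x_1}\cdots M_{x_{|x|}}\mathbf f$, where the vectors and matrices are nonnegative and rational.

Write an alignment as a word of columns, putting deleted letters before inserted letters in each gap cell. Its weight in (16) is computed by an automaton whose size depends only on $m$ and the fixed constants. The factors $\xi$, $\iota$ and $1-C_1\delta$ are charged as letters are read. For finite $R$, a counter modulo $R$ detects new blocks. Deciding isolation and finding $g$ require only the nearby cells and the first and last $r$ letters of the edited word. Each factor $1-\delta\bar\Lambda_i(x)$ is charged after a bounded delay in $x$.

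Subdivide every edge of a component into $m$ slices. At each vertex of the subdivided tree, let $G(x)$ be the weight of the data below it, given sequence $x$. Since $\widetilde P_\delta\le P_\delta$, we have $G\le1$. At a leaf, $G$ is the indicator of one sequence and needs at most $\ell+1$ states. At a branching, we multiply two functions by taking Kronecker products.

Across a slice, we need $G'(x)=\sum_y\widetilde P_\delta(x,y)G(y)$. Form the product of the column automaton with the automaton for $G$. Columns containing no letter of $x$ become silent transitions. Delete all states that lie on no accepting path of positive weight, and let $M_0$ be the remaining matrix of silent transitions.

Every entry of $\sum_jM_0^j$ is finite. Otherwise, extending the corresponding paths to accepting paths would make some value of $G'$ infinite. The series therefore equals $(I-M_0)^{-1}$, and one rational matrix inversion removes the silent transitions. At the root, multiply by the automaton for $\pi$ and apply the same step with all transitions silent.

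For fixed height $h$ and fixed $m$, every automaton has $O((\ell+1)^{2^h})$ states, times the number of states for $\pi$. We perform a bounded number of products and inversions, each in polynomial bit complexity. This computes $e^{-\widetilde L}$ exactly in polynomial time.
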